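# Sharp bounds on constant inertial extrapolation in the remotest set projection algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Gebrie and Bedane combines inertia, selection of the largest residual and a Halpern anchor. Their convergence theorem requires the inertial term to vanish faster than the anchor weight. We determine how much constant inertia the algorithm tolerates without this requirement, when it is applied with constant relaxation $\rho\in(0,2)$ to projections onto $N$ closed convex sets with a common point. As $N\to\infty$, the critical inertia is $1-\rho/2+\Theta\big(((2-\rho)/(4-\rho))^N\big)$. For $\rho=1$ this is $1/2+\Theta(3^{-N})$, whereas the classical bound for inertial iterations is $1/3$. For $N$ linear equations, $\rho=1$ and no anchor, the critical inertia is $1/2+\Theta(6^{-N/2})$. If the self-adaptive step is replaced by a running minimum, every constant inertia in $(0,1-\rho/2)$ is also admissible for consistent multiple-set split feasibility problems.

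## 1. Introduction

The split common fixed point problem of Censor and Segal [1] asks for a fixed point of one mapping whose image under a linear operator is fixed by another. Gebrie and Bedane [2] studied a version with several demimetric mappings and several operators $A_k:H_1\to H_2$ between real Hilbert spaces. For metric projections, their problem is to find

$$x\in\bigcap_{i=1}^N C_i\quad\text{with}\quad A_kx\in\bigcap_{j=1}^M Q_j,\qquad k=1,\dots,R.\tag{1}$$

If every $Q_j$ equals $H_2$, this is the convex feasibility problem

$$x\in\bigcap_{i=1}^N C_i,\tag{2}$$

and Algorithm 1 of [2] becomes

$$z_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)\big(z_n-\rho_n(z_n-P_{C_{i_n}}z_n)\big),\tag{3}$$

where $C_{i_n}$ is a set farthest from $z_n$. The strong convergence theorem of [2] assumes that

$$\theta_n\|x_n-x_{n-1}\|/\alpha_n\to0,\tag{4}$$

so inertia enters the proof as a small error. We ask how large a constant $\theta_n=\theta$ can be if (4) is dropped and $\rho_n=\rho$.

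The classical bound is $\theta<1/3$, obtained by Alvarez and Attouch [3] for resolvents. With relaxation it becomes

$$\rho<\frac{2(1-\theta)^2}{1-\theta+2\theta^2},\tag{5}$$

see [4], and [5] for families of quasi-nonexpansive mappings. These results make no use of a selection rule. Selection of the remotest set appears in the relaxation method [6], and recent studies include [7, 8]. Accelerated variants for linear inequalities are analysed in [9], with parameter conditions that involve the matrix. Exact analyses of momentum on smooth strongly convex functions appear in [10, 11, 12]. They do not cover (3), because the squared distance to the remotest set need not be smooth or strongly convex.

We prove that the selection rule enlarges (5) to $\rho\le2(1-\theta)$, and we find the exact order of the additional room left by a finite number of sets. For $\rho=1$ the conclusions are as follows.

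| Setting | Infimum of the values of $\theta$ at which convergence can fail |
|---|---|
| $N$ convex sets, cyclic order | at most $1/3+O(N^{-2})$ (Example 2) |
| $N$ convex sets, remotest set, with or without anchor | $1/2+\Theta(3^{-N})$ (Corollary 1) |
| $N$ hyperplanes, remotest set, no anchor | $1/2+\Theta(6^{-N/2})$ (Theorem 3) |

Three tools come from earlier work. The auxiliary point $\xi_n$ below is used in [13] for the heavy-ball method on smooth functions, where the quantity $2(1-\theta)$ also arises. Summing subgradient inequalities with geometric weights is an instance of the Zames–Falb multiplier technique, see [14]. Circulant Gram matrices are used in [10] to describe cycles. To our knowledge, the range $\rho\le2(1-\theta)$ for (3) and both exponential laws are new.

Section 2 collects standard facts and Section 3 states the method. Section 4 proves convergence, and Section 5 constructs matching cycles. Section 6 treats linear equations and two explicit examples.

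## 2. Preliminary

For a nonempty closed convex set $C$, the projection $P_Cz$ is the unique point $p\in C$ with

$$\langle z-p,y-p\rangle\le0\qquad\text{for all }y\in C.\tag{6}$$

**Lemma 1** ([15]). Suppose $0\le E_{n+1}\le(1-a_n)E_n+a_nb_n$, where $a_n\in(0,1)$, $\sum a_n=\infty$ and $\limsup b_n\le0$. Then $E_n\to0$.

**Lemma 2** (Opial's lemma, see [16]). Let $\Gamma$ be a nonempty subset of a Hilbert space. If $\|x_n-p\|$ converges for every $p\in\Gamma$ and all weak sequential cluster points of $\{x_n\}$ lie in $\Gamma$, then $\{x_n\}$ converges weakly to a point of $\Gamma$.

Throughout, $\rho\in(0,2)$, $\theta\in(0,1)$ and

$$q=\frac{\theta}{1+\theta},\qquad c=\frac{\theta}{1-\theta},\qquad\gamma=\frac{\rho}{1-\theta},\qquad\bar\theta=1-\frac\rho2,\qquad\bar q=\frac{\bar\theta}{1+\bar\theta}=\frac{2-\rho}{4-\rho}.$$

Note that $q<1/2$ and $q/(1-q)=\theta$. The letters $K$ and $\kappa$ denote positive constants that may change from line to line.

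## 3. Proposed method

We assume the following.

(A1) The sets $C_i\subset H_1$ and $Q_j\subset H_2$ are closed and convex, and the operators $A_k$ are bounded and linear.

(A2) The solution set $\Gamma$ of (1) is nonempty.

**Algorithm 1.** Take $u,x_0,x_1\in H_1$ and $\alpha_n\in[0,1)$, and put $s_0=\rho$. For $n=1,2,\dots$ perform the following steps.

**STEP 1.** Put $z_n=x_n+\theta(x_n-x_{n-1})$.

**STEP 2.** Let $i_n$ maximize $d(z_n,C_i)$ and let $(j_n,k_n)$ maximize $d(A_kz_n,Q_j)$, with ties broken arbitrarily. Put

$$t_n=(I-P_{C_{i_n}})z_n,\quad y_n=(I-P_{Q_{j_n}})A_{k_n}z_n,\quad g_n=t_n+A_{k_n}^*y_n,\quad r_n=(\|t_n\|^2+\|y_n\|^2)^{1/2}.$$

**STEP 3.** Put $s_n=\min\{s_{n-1},\rho r_n^2/\|g_n\|^2\}$, or $s_n=s_{n-1}$ if $g_n=0$, and

$$x_{n+1}=\alpha_nu+(1-\alpha_n)(z_n-s_ng_n).$$

The running minimum is the only change from the update in [2], and it needs no operator norms. Since $\|g_n\|^2\le(1+\max_k\|A_k\|^2)r_n^2$, the sequence $\{s_n\}$ has a positive limit. For problem (2) we have $\|g_n\|=r_n$ and $s_n=\rho$, so Algorithm 1 is then exactly (3) with constant parameters.

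Write $v_n=x_n-x_{n-1}$, $\xi_n=x_n+cv_n$ and $e_n=\alpha_n(u-z_n+s_ng_n)$. Then

$$v_{n+1}=\theta v_n-s_ng_n+e_n,\qquad\xi_{n+1}=\xi_n+(1+c)(e_n-s_ng_n),\qquad\xi_n=z_n+c\theta v_n.\tag{7}$$

The function

$$h(x)=\Big(\max_id(x,C_i)^2+\max_{j,k}d(A_kx,Q_j)^2\Big)^{1/2}$$

is convex and continuous, vanishes exactly on $\Gamma$, and satisfies $h(z_n)=r_n$. By (6),

$$\langle t_n,z_n-y\rangle\ge\|t_n\|^2-\|t_n\|\,d(y,C_{i_n}).$$

Adding the corresponding inequality for $y_n$ and using Cauchy–Schwarz gives

$$\langle g_n,z_n-y\rangle\ge r_n(r_n-h(y)),\qquad y\in H_1.\tag{8}$$

Define $\bar r_0=h(x_0)$, $\bar r_n=(1-q)r_n+q\bar r_{n-1}$ and $\Delta_n=\bar r_n-\bar r_{n-1}$. Then $r_n=\bar r_n+\theta\Delta_n$. Since $x_n=(1-q)z_n+qx_{n-1}$, convexity gives $h(x_n)\le\bar r_n$. Hence, by (8),

$$\tau_{n,m}:=\langle g_n,z_n-x_m\rangle-r_n(r_n-\bar r_m)\ge0.$$

Put $\tau_n=\tau_{n,n}$. The next lemma shows that this single slack controls how $g_n$ correlates with every earlier step, at a cost of a factor $1/q$ per step of delay.

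**Lemma 3.** For $1\le m\le n$ the following hold.

(a) $2\langle g_n,v_n\rangle\ge\bar r_n^2-\bar r_{n-1}^2+\Delta_n^2+\tau_n$.

(b) $|r_n-r_m|\le2\sum_{l=m}^n|\Delta_l|$.

(c) $\langle g_n,z_n-z_m\rangle\le2q^{m-n}\tau_n+r_n|r_n-r_m|$.

(d) $|\langle g_n,v_m\rangle|\le q^{m-n-1}\tau_n+r_n|\Delta_m|$.

(e) If $m<n$, then $s_m|\langle g_n,g_m\rangle|\le3q^{m-n}\tau_n+r_n(|\Delta_m|+|\Delta_{m+1}|+\|e_m\|)$.

**Proof.** The definition of $\tau_n$ gives $\langle g_n,v_n\rangle=r_n\Delta_n+\tau_n/\theta$. Also $2r_n\Delta_n=\bar r_n^2-\bar r_{n-1}^2+(1+2\theta)\Delta_n^2$. This proves (a). Part (b) follows from $r_n=\bar r_n+\theta\Delta_n$.

By (8),

$$\tau_{n,m}-q\tau_{n,m-1}=(1-q)\big[\langle g_n,z_n-z_m\rangle-r_n(r_n-r_m)\big]\ge0.$$

Thus $0\le\tau_{n,l}\le q^{l-n}\tau_n$ for $0\le l\le n$, and the bracket is at most $2\tau_{n,m}$. This proves (c). Part (d) follows from

$$\langle g_n,v_m\rangle=\tau_{n,m-1}-\tau_{n,m}+r_n\Delta_m.$$

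For (e), apply (d) to $s_mg_m=\theta v_m-v_{m+1}+e_m$ and use $\theta/q\le2$. □

## 4. Convergence analysis

We consider two choices of anchor weights.

(C0) $\alpha_n=0$ for all $n$.

(C1) $0<\alpha_n<1$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

Call $\theta$ *admissible* for a given problem and a given $\rho$ if every sequence generated by Algorithm 1 converges weakly to a point of $\Gamma$ under (C0), and strongly to $P_\Gamma u$ under (C1). Put

$$a_n=\tau_n+\Delta_n^2+\|e_n\|^2.$$

**Lemma 4.** The value $\theta$ is admissible in each of the following cases.

(i) $\theta<\bar\theta$.

(ii) The problem is (2), $\theta\ge\bar\theta$, and there are $w_0,\dots,w_N>0$ with sum $w$ such that $2(\theta-\bar\theta)w<\theta^2$ and every generated sequence satisfies

$$r_n^2\le\sum_{j=0}^Nw_ja_{n-j}\qquad(n>N).\tag{9}$$

**Proof.** Let $p\in\Gamma$, $\hat\xi_n=\xi_n-(1+c)s_ng_n$ and $\mu_n=s_n/(1-\theta)^2$. Use (7), (8) with $y=p$, the bound $s_n\|g_n\|^2\le\rho r_n^2$, and Lemma 3(a). This gives

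$$\begin{aligned}\|\hat\xi_n-p\|^2-\|\xi_n-p\|^2&\le\mu_n\big[2(\theta-\bar\theta)r_n^2-2\theta^2\langle g_n,v_n\rangle\big]\\&\le\mu_n\big[2(\theta-\bar\theta)r_n^2-\theta^2(\bar r_n^2-\bar r_{n-1}^2+a_n-\|e_n\|^2)\big].\end{aligned}\tag{10}$$

In case (i) put $S_n=0$. In case (ii) put

$$\bar a_n=\sum_{j=0}^N\frac{w_j}{w}a_{n-j},\qquad S_n=\sum_{j=1}^N\frac{w_j}{w}(a_{n-1}+\dots+a_{n-j}).$$

Then $a_n=S_{n+1}-S_n+\bar a_n$ and $S_{n+1}\le K\bar a_n$. By (9),

$$\theta^2\bar a_n-2(\theta-\bar\theta)r_n^2\ge\big(\theta^2-2(\theta-\bar\theta)w\big)\bar a_n\ge\kappa(r_n^2+S_{n+1}).$$

The sequence $\{\mu_n\}$ is nonincreasing with a positive limit. So in both cases $V_n=\mu_n\theta^2(\bar r_{n-1}^2+S_n)$ satisfies, by (10),

$$\|\hat\xi_n-p\|^2+V_{n+1}\le\|\xi_n-p\|^2+V_n-\kappa(r_n^2+S_{n+1})+K\|e_n\|^2\qquad(n>N).$$

Let $B_n=\|v_n\|^2+\bar r_{n-1}^2$. Convexity of the square, (7) and $q\le\theta$ give $B_{n+1}\le\theta B_n+K(r_n^2+\|e_n\|^2)$. Hence

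$$B_{n+1}-B_n\le-(\theta^{-1}-1)B_{n+1}+K(r_n^2+\|e_n\|^2).$$

Put $Y_n=V_n+\varepsilon B_n$ with a sufficiently small $\varepsilon>0$. Since $Y_n\le K(B_n+S_n)$, we obtain

$$\|\hat\xi_n-p\|^2+(1+\kappa)Y_{n+1}\le\|\xi_n-p\|^2+Y_n+K\|e_n\|^2.\tag{11}$$

Along any subsequence on which $Y_n\to0$, we have $v_n\to0$ and $h(x_{n-1})\to0$. By weak lower semicontinuity of $h$, the weak cluster points of $\xi_n$ along that subsequence lie in $\Gamma$.

Under (C0) we have $e_n=0$ and $\hat\xi_n=\xi_{n+1}$. Then (11) shows that $Y_n\to0$ and that $\|\xi_n-p\|$ converges. Lemma 2 applies to $\{\xi_n\}$, and $x_n-\xi_n\to0$.

Under (C1), take $p=P_\Gamma u$ and put

$$E_n=\|\xi_n-p\|^2+Y_n,\qquad\lambda_n=\frac{(1+c)\alpha_n}{1-\alpha_n}.$$

We have

$$\xi_{n+1}-\hat\xi_n=(1+c)e_n=\lambda_n\big[(u-p)-(\xi_{n+1}-p)+cv_{n+1}\big].$$

Therefore $\|e_n\|^2\le K\lambda_n^2(1+E_{n+1})$ and

$$\|\xi_{n+1}-p\|^2\le\|\hat\xi_n-p\|^2+\lambda_n\big[2\langle u-p,\xi_{n+1}-p\rangle-\|\xi_{n+1}-p\|^2+c^2\|v_{n+1}\|^2\big].$$

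Because $\lambda_n\to0$, combining these estimates with (11) gives, for large $n$,

$$(1+\lambda_n/2)E_{n+1}\le E_n+\lambda_n\nu_n,\qquad\nu_n=2\langle u-p,\xi_{n+1}-p\rangle+K\lambda_n-\frac{\kappa Y_{n+1}}{2\lambda_n}.$$

Since $\nu_n\le E_{n+1}/4+K$, the sequence $\{E_n\}$ is bounded. On any subsequence with $\nu_n\ge0$ we then have $Y_{n+1}=O(\lambda_n)\to0$. The weak cluster points of $\xi_{n+1}$ along it lie in $\Gamma$, so (6) gives $\limsup\langle u-p,\xi_{n+1}-p\rangle\le0$ there. Thus $\limsup\nu_n\le0$. Lemma 1 gives $E_n\to0$, and so $x_n\to p$. □

**Theorem 1.** Assume (A1) and (A2). Every $\theta\in(0,1-\rho/2)$ is admissible for (1). For problem (2), $\theta$ is admissible whenever

$$\theta<1-\frac\rho2+\Big(\frac{\rho\theta}{34}\Big)^2\Big(\frac{\theta}{1+\theta}\Big)^N.$$

**Proof.** The first claim is Lemma 4(i). For the second, let $\theta\ge\bar\theta$. Fix $n>N$ and put

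$$W=\{n-N,\dots,n\},\qquad\omega=\Big(\sum_{j=0}^Nq^{j-N}a_{n-j}\Big)^{1/2}.$$

For $m\le k$ in $W$ we have $q^{m-k}\tau_k\le\omega^2$, $|\Delta_k|\le\omega$ and $\|e_k\|\le\omega$. Cauchy–Schwarz gives $\sum_{l\in W}|\Delta_l|\le\sqrt2\,\omega$, so $|r_k-r_m|\le3\omega$ by Lemma 3(b).

The window $W$ has $N+1$ elements, so $i_m=i_k$ for some $m<k$ in $W$. Apply (6) to $z_k$ and the point $z_m-g_m\in C_{i_k}$, and then use Lemma 3(c) and (e):

$$r_k^2\le\langle g_k,z_k-z_m\rangle+\langle g_k,g_m\rangle\le3(1+1/\rho)(\omega^2+\omega r_k).$$

Hence $r_k\le(4+3/\rho)\omega$ and $r_n\le(7+3/\rho)\omega\le17\omega/\rho$. This is (9) with $w\le2(17/\rho)^2q^{-N}$, and Lemma 4(ii) applies. □

## 5. Divergence analysis

The proof above suggests what a worst case looks like. The inequalities (8) between $z_n$ and its predecessors should be almost equalities for nearly $N$ steps. We prescribe these slacks first and recover the sets afterwards.

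Call $(x_k,z_k)_{k\in\mathbb Z}$ a *response* to an input $(g_k)$ if $z_k=x_k+\theta(x_k-x_{k-1})$ and $x_{k+1}=z_k-\rho g_k$. With $\xi_k=x_k+c(x_k-x_{k-1})$, this is equivalent to

$$\xi_{k+1}=\xi_k-\gamma g_k,\qquad x_k=\theta x_{k-1}+(1-\theta)\xi_k,\qquad z_k=\theta x_k+(1-\theta)\xi_k.\tag{12}$$

By (12), a periodic input of mean zero, scalar or vector, has exactly one periodic response of mean zero.

**Lemma 5.** Let $\pi_1,\dots,\pi_L\ge0$, and let $\pi_k=0$ for $k>L$. There are an even real sequence $(b_k)$, vanishing for $|k|>L$, and a response $(X_k,Z_k)$ to it, such that $b$, $X$ and $Z$ are summable with sum zero and the following hold.

(a) For $k\ge0$, $Z_{-k}=\sum_{j>k}\pi_j$ and $X_{-k}=Z_{-k}-\sum_{j\ge1}q^j\pi_{k+j}\ge0$.

(b) $\gamma b_0/2=Z_0+c\sum_{j\ge1}q^j\pi_j$, and $\rho b_k=-\pi_k+\sum_{j\ge0}q^{j+1}\pi_{k+j}$ for $k\ge1$.

(c) For $k\ge1$, $X_k\le\theta X_{k-1}-(1-\theta)X_{1-k}$ and $Z_k\le\theta X_k$.

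(d) $Z_k=\theta^{k+1-L}X_L$ for $k>L$. For all $k$, $|X_k|,|Z_k|\le(1+c)Z_0$ and $|b_k|\le2Z_0/\rho$.

**Proof.** For $k\le0$ define $Z_k$ by (a), and put

$$X_k=(1-q)\sum_{j\ge0}q^jZ_{k-j},\qquad\Xi_k=X_k+c(X_k-X_{k-1}).$$

Summation by parts gives the formula for $X$ in (a). On $k\le0$ the sequence $X$ is nondecreasing, $0\le X_k\le\Xi_k\le(1+c)Z_0$, and the last two equations of (12) hold for $(\Xi,X,Z)$.

For $k\ge1$ put $\Xi_k=-\Xi_{1-k}$ and continue $X$ and $Z$ by those two equations. Finally put $b_k=(\Xi_k-\Xi_{k+1})/\gamma$. Then (12) holds and $b$ is even. The sequence $\Xi$ is supported on $-L<k\le L$ and has sum zero. Since $X_k$ and $Z_k$ are weighted averages of the values $\Xi_j$ with $j\le k$, we obtain (d) and the assertions about sums. Part (c) follows from $\Xi_k\le-X_{1-k}\le0$. Part (b) follows from (a) and the identities

$$\gamma b_0/2=\Xi_0=Z_0+c(Z_0-X_0),\qquad\rho b_{-k}=Z_{-k}-X_{1-k}.\qquad\square$$

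**Theorem 2.** Let $1-\rho/2<\theta<1$ and $(\rho-1)(1+2\theta)<1$. Let $\ell\ge600/(1-\theta)$ be an even integer, let $m\ge\ell$ be an integer with $q^m\le\theta-\bar\theta$, and let $N\ge m+2\ell$.

Then there are polytopes $C_1,\dots,C_N$ in a Euclidean space, each containing $0$ in its interior, and a nonconstant periodic sequence $\{\bar x_n\}$ with the following property. For each $u$ there is $\varepsilon>0$ such that, if

$$\|x_0-\bar x_0\|\le\varepsilon,\qquad\|x_1-\bar x_1\|\le\varepsilon,\qquad0\le\alpha_n\le\varepsilon,\qquad\alpha_n\to0,$$

then Algorithm 1 for (2) has a unique remotest set at every step, and $x_n-\bar x_n\to0$.

**Proof.** Apply Lemma 5 with $\pi_1=q^m$, with $\pi_k=1$ on $I=\{m+1,\dots,m+\ell\}$, and with all other $\pi_k$ equal to zero.

*Step 1: the scalar inequalities.* Put $J=\{k\in\mathbb Z:-m-\ell<k<\ell\}$. We claim that

$$Z_0>b_0>0,\qquad Z_k<Z_0\ \ (k\ne0),\qquad Z_k\le0\ \ (k\notin J).\tag{13}$$

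We have $Z_0=\ell+q^m$ and $\sum q^j\pi_j\le2q^m$. Lemma 5(b) gives $b_0>0$ and

$$\frac\rho2(Z_0-b_0)=(\theta-\bar\theta)Z_0-\theta\sum_jq^j\pi_j>0.$$

For $k<0$, the claims follow from Lemma 5(a). For $k\ge1$, Lemma 5(c) gives $Z_k\le\theta^{k+1}X_0<Z_0$. Moreover, $X_{1-k}\ge\ell-1$ for $1\le k\le\ell$ by Lemma 5(a). Since $\theta^\ell\le e^{-600}$,

$$X_\ell\le\theta^\ell(\ell+1)-(1-\theta^\ell)(\ell-1)<0.$$

Lemma 5(c) now gives $Z_k\le0$ for all $k\ge\ell$.

*Step 2: positive semidefiniteness.* Fix $\phi\in\mathbb R$ and put $d_k=|\sin(k\phi/2)|$. Then $d_{j\pm k}\le d_j+d_k$. Since $b$ is even with sum zero,

$$\hat b(\phi):=\sum_kb_ke^{\mathrm ik\phi}=-4\sum_{k\ge1}b_kd_k^2.$$

Let $\sigma=(\ell^{-1}\sum_{k\in I}d_k^2)^{1/2}$. For $0\le l\le\ell/2$, average $d_l^2\le2d_k^2+2d_{k+l}^2$ over the first half of $I$. This gives $d_l\le3\sigma$.

Choose $k^*\in I$ with $d_{k^*}\le\sigma$. If $k=m+1-j$ with $1\le j\le m$, then $k^*-k$ is a sum of $j+2$ integers from $[0,\ell/2]$. Hence $d_k\le(3j+7)\sigma\le10j\sigma$. By Lemma 5(b), $\rho b_k\le2^{-j}$ for these $k$, while $\rho b_k\le-(1-\theta)$ on $I$. Therefore

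$$\frac\rho4\hat b(\phi)\ge\sigma^2\Big[(1-\theta)\ell-100\sum_{j\ge1}j^22^{-j}\Big]=\sigma^2\big[(1-\theta)\ell-600\big]\ge0.$$

*Step 3: the orbit.* Let $D$ be a large multiple of $N$, and write $\tilde f_k=\sum_lf_{k+lD}$ for a summable sequence $f$. The $D\times D$ circulant matrix $(\tilde b_{k-n})$ has eigenvalues $\hat b(2\pi j/D)\ge0$ and zero row sums. So there is a $D$-periodic sequence $\bar g_n\in\mathbb R^D$ of mean zero with

$$\langle\bar g_n,\bar g_k\rangle=\tilde b_{k-n}.$$

Let $(\bar x_n,\bar z_n)$ be its periodic response of mean zero. By uniqueness of the scalar response,

$$\langle\bar g_n,\bar z_k\rangle=\tilde Z_{k-n}.$$

From now on, time indices are taken modulo $D$. Since $N>m+\ell$, we have $\|\bar g_n\|^2=b_0$, and the vectors $\bar g_n$ with indices in one residue class modulo $N$ are pairwise orthogonal. As $\bar g_n\ne0$, the sequence $\bar x_n$ is not constant.

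For each $k\in J$, $\tilde Z_k\to Z_k$ as $D\to\infty$. So by (13) we can fix $D$ such that

$$\tilde Z_0>b_0,\qquad\tilde Z_k<\tilde Z_0\ \ (k\notin D\mathbb Z),\qquad\tilde Z_k\le0\ \ (k\notin J+D\mathbb Z).$$

*Step 4: the sets.* Put $\bar p_n=\bar z_n-\bar g_n$ and

$$\varphi_n(y)=\langle\bar g_n,y-\bar p_n\rangle=\langle\bar g_n,y\rangle-(\tilde Z_0-b_0).$$

Then $\varphi_n(0)<0$, and $\varphi_n(\bar z_k)<b_0$ for $k\ne n$. Also $\varphi_n(\bar z_k)<0$ unless $k-n\in J+D\mathbb Z$.

Fix a residue class $i$ modulo $N$. The set $J$ consists of fewer than $N$ consecutive integers. So for each $k$, at most one $n$ in the class has $k-n\in J+D\mathbb Z$. As $0\in J$, orthogonality gives

$$\varphi_n(\bar p_{n'})=\varphi_n(\bar z_{n'})<0$$

for distinct $n,n'$ in the class.

For $k$ outside the class, define a point $y_{i,k}$ as follows. If $\varphi_n(\bar z_k)<0$ for every $n$ in the class, take $y_{i,k}=\bar z_k$. Otherwise, for the single exceptional $n$, take

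$$y_{i,k}=\bar z_k-t\bar g_n,\qquad\varphi_n(\bar z_k)/b_0<t<1.$$

In both cases $\|y_{i,k}-\bar z_k\|<\sqrt{b_0}$. By orthogonality, $\varphi_n(y_{i,k})<0$ for every $n$ in the class.

Let $C_i$ be the convex hull of the points $\bar p_n$ of the class, the points $y_{i,k}$, and the vertices of a sufficiently small cube centred at $0$. For $n$ in the class, $\varphi_n$ is negative at every generator except $\bar p_n$. By (6), $P_{C_i}z=\bar p_n$ for all $z$ near $\bar z_n$. Moreover, $d(\bar z_n,C_i)=\sqrt{b_0}$, and every other set is strictly closer to $\bar z_n$. So $C_i$ is the unique remotest set near $\bar z_n$.

*Step 5: attraction.* As long as the errors $\epsilon_n=x_n-\bar x_n$ are small, Step 4 gives

$$\epsilon_{n+1}=(1-\rho)\big((1+\theta)\epsilon_n-\theta\epsilon_{n-1}\big)+O(\alpha_n).$$

The polynomial $\lambda^2-(1-\rho)(1+\theta)\lambda+(1-\rho)\theta$ is positive at $\pm1$, and its constant term has modulus less than one. Both roots therefore lie in the open unit disc. In a suitable norm, the pair $\mathbf e_n=(\epsilon_n,\epsilon_{n-1})$ satisfies

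$$\|\mathbf e_{n+1}\|\le(1-\kappa)\|\mathbf e_n\|+K\alpha_n.$$

For small $\varepsilon$, induction keeps the errors in the required neighbourhood. They tend to zero because $\alpha_n\to0$. □

For fixed $\rho$, let $\theta_N^*$ be the infimum of the values of $\theta$ for which strong convergence to $P_\Gamma u$ can fail under (C1) on a consistent problem (2) with $N$ sets. Define $\theta_N^0$ in the same way for weak convergence to a point of $\Gamma$ under (C0).

**Corollary 1.** Fix $\rho\in(0,2)$. As $N\to\infty$, both $\theta_N^*$ and $\theta_N^0$ are

$$1-\frac\rho2+\Theta\left(\Big(\frac{2-\rho}{4-\rho}\Big)^N\right).$$

For $\rho=1$, a value $\theta\in(0,1)$ is admissible for all consistent problems (2) if and only if $\theta\le1/2$.

**Proof.** Theorem 1 gives the lower bound $\bar\theta+(\rho\bar\theta/34)^2\bar q^N$.

For the upper bound, fix an even $\ell\ge1200/(1-\bar\theta)$, and put $m=N-2\ell$ and $\theta=\bar\theta+2\bar q^m$. For large $N$,

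$$q^m\le(\bar q+2\bar q^m)^m\le2\bar q^m.$$

Also $(\rho-1)(1+2\bar\theta)=1-(2-\rho)^2<1$. So Theorem 2 applies for large $N$. Its conditions on $\alpha_n$ allow both (C0) and (C1), for instance $\alpha_n=\varepsilon/(n+1)$.

If $\rho=1$, Theorem 2 applies to every $\theta\in(1/2,1)$ once $N$ is large enough. □

## 6. Applications

### 6.1. Linear equations

If the sets are hyperplanes, then (3) under (C0) is the greedy Kaczmarz method with inertia. A repeated hyperplane has the same normal each time, and this changes the exponent.

**Theorem 3.** There are $\kappa,K>0$, depending only on $\rho$, with the following properties.

(i) If $\theta\le\bar\theta+\kappa(\bar\theta\bar q)^{N/2}$, then $\theta$ is admissible for any $N$ closed hyperplanes with a common point.

(ii) For all large $N$ there are $\theta\le\bar\theta+K(\bar\theta\bar q)^{N/2}$ and $N$ hyperplanes in $\mathbb R^N$, meeting only at $0$, on which Algorithm 1 under (C0) has a nonconstant periodic orbit without ties.

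**Proof.** Constants in this proof do not depend on $N$ or $\theta$.

(i) We may assume $\theta\ge\bar\theta$. Take $W$ and a repeat $m<k$ as in the proof of Theorem 1. Put

$$F=\sum_{l\in W}(|\Delta_l|+\|e_l\|),\qquad d=\lceil(k-m)/2\rceil,\qquad j=m+d.$$

Suppose first that $r_n>4F$. By Lemma 3(b), $r_n/2\le r_l\le3r_n/2$ on $W$. The vectors $g_m$ and $g_k$ are parallel, so $|\langle g_m,v_j\rangle|\le3|\langle g_k,v_j\rangle|$. By (7),

$$v_j=\theta^dv_m+\sum_{l=m}^{j-1}\theta^{j-1-l}(e_l-\rho g_l).$$

Taking the inner product with $g_m$ gives

$$\rho\theta^{d-1}r_m^2\le3|\langle g_k,v_j\rangle|+|\langle g_m,v_m\rangle|+\rho\sum_{m<l<j}|\langle g_l,g_m\rangle|+r_mF.$$

Apply Lemma 3(d) and (e), noting that $0\le k-j\le d$. The terms not involving $\tau$ total at most $KNr_nF$. Young's inequality then yields

$$r_n^2\le K\theta^{-d}\Big(q^{-d}\tau_k+\sum_{l=m}^{j-1}q^{m-l}\tau_l\Big)+KN^2\theta^{-2d}F^2.\tag{14}$$

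With $K\ge16$, this also holds when $r_n\le4F$.

Now use $\tau_l\le a_l$ and $F^2\le2(N+1)\sum_{l\in W}a_l$, and add the right sides of (14) over all pairs $m<k$ in $W$. We obtain (9) with positive weights that do not depend on $n$, and

$$w\le K\sum_{l=1}^N(N+1-l)(\theta q)^{-l/2}+KN^6\theta^{-N}\le K(\theta q)^{-N/2}.$$

The last step uses $\theta q\le1/2$ and $\theta/q\ge1+\bar\theta$. Since $\theta q\ge\bar\theta\bar q$, Lemma 4(ii) applies.

(ii) Let $\theta\in[\bar\theta,(1+\bar\theta)/2]$. Put $m=\lfloor N/2\rfloor-m_0$, where $m_0$ is a large fixed integer, and

$$\eta=(1+\theta)^{-m},\qquad\beta=\frac{\theta^{N+1}}{1+\theta^N}.$$

Apply Lemma 5 with $L=m$ and $\pi_j=(1-\theta)\theta^{-j}$. Then $Z_{-j}=\theta^{-m}-\theta^{-j}$ for $0\le j\le m$, and $\gamma b_0/2=\theta^{-m}-\eta$. All values of $b$, $X$ and $Z$ are $O(\theta^{-m})$.

Write $f_k^\sharp=\sum_l(-1)^lf_{k+lN}$, so that $f^\sharp_{k+N}=-f_k^\sharp$. Lemma 5(d) gives $Z_k^\sharp=O(\theta^{-m})$ and

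$$Z_{-j}^\sharp=Z_{-j}-\beta\theta^{-j-m}X_m\qquad(0\le j<N-m).$$

Let $\delta$ be the unit impulse at $0$. By (12), the periodic response of mean zero to $\delta^\sharp$ has $\xi_{-j}=\gamma/2$ and $z_{-j}=\gamma(1/2-\beta\theta^{-j})$ for $0\le j<N$.

Define $\Lambda$ by

$$\beta(\Lambda\gamma-\theta^{-m}X_m)=1+\eta.$$

Since $\beta\theta^{-m}X_m=O(\theta^{2m_0})$, a large $m_0$ ensures $1/2\le\Lambda\gamma\beta\le3$. Thus $\Lambda=\Theta(\theta^{-N})$.

Let $\Psi$ be the $z$-component of the periodic response of mean zero to $G=\Lambda\delta^\sharp-b^\sharp$. Then

$$\Psi_{-j}=\Lambda\gamma(1/2-\beta\theta^{-j})-Z_{-j}^\sharp\qquad(0\le j<N).$$

For $0\le j<N-m$ this simplifies to

$$\Psi_{-j}=\Lambda\gamma/2-\theta^{-\max\{j,m\}}-\eta\theta^{-j},\tag{15}$$

which is strictly decreasing in $j$. For $N-m\le j<N$ and large $m_0$,

$$\Psi_0-\Psi_{-j}\ge\tfrac12(\theta^{m-N}-1)-O(\theta^{-m})>0.$$

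For $0<j<N$ and large $N$,

$$\Psi_0+\Psi_{-j}\ge\Lambda\gamma(1-\beta-\theta^2)-O(\theta^{-m})>0.$$

Hence $|\Psi_k|<\Psi_0$ whenever $N$ does not divide $k$.

By (15), $\Psi_0=\gamma G_0/2-2\eta$. So $\Psi_0=G_0$ exactly when

$$(\theta-\bar\theta)G_0=2(1-\theta)\eta.\tag{16}$$

Both sides are continuous in $\theta$, and $G_0=\Theta(\theta^{-N})$. The left side vanishes at $\bar\theta$. Since $(\bar\theta\bar q)^{N/2}=\bar\theta^N(1+\bar\theta)^{-N/2}$, it exceeds the right side at $\theta=\bar\theta+K(\bar\theta\bar q)^{N/2}$, for a large fixed $K$ and all large $N$. Choose a root $\theta$ of (16) between these two values.

The symmetric matrix $(G_{k-n})_{n,k=1}^N$ has positive diagonal and is strictly diagonally dominant, because $\sum_k|b_k|=O(N\theta^{-m})=o(\Lambda)$. It is therefore the Gram matrix of a basis $\bar g_1,\dots,\bar g_N$ of $\mathbb R^N$. Extend this basis by $\bar g_{n+N}=-\bar g_n$, and let $(\bar x_n,\bar z_n)$ be the periodic response of mean zero. Then $\langle\bar g_n,\bar z_k\rangle=\Psi_{k-n}$.

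Among the $N$ hyperplanes $\bar g_n^\perp$, the unique remotest one from $\bar z_k$ is thus $\bar g_k^\perp$. Its residual is $(\Psi_0/G_0)\bar g_k=\bar g_k\ne0$. So $\{\bar x_n\}$ is the required orbit. □

### 6.2. Two explicit examples

In both examples $\rho=1$.

**Example 1.** Take the coordinate hyperplanes of $\mathbb R^N$, with $N\ge3$ and $\alpha_n=0$, and suppose $\theta+\dots+\theta^{N-1}=1$. Let each coordinate run periodically through

$$0,\ \theta,\ \theta+\theta^2,\ \dots,\ 1,\ 0,\ -\theta,\ \dots,\ -1,$$

with consecutive coordinates one step apart. The coordinate of modulus $1$ is extrapolated to modulus $1+\theta^N$, and the others to modulus at most $1$. It is therefore selected and set to zero, so this is an orbit of (3).

For $N=3$ the inertia is $(\sqrt5-1)/2$. In general $\theta-1/2\sim2^{-N-1}$, so orthogonal systems exhibit the limit $1/2$ but neither of the sharp exponents.

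**Example 2.** Let $N\ge5$, $\zeta=e^{2\pi\mathrm i/N}$ and $t=\cos(2\pi/N)$. Use the segments $[0,\zeta^{n+1}]\subset\mathbb C=\mathbb R^2$ in cyclic order. For $x_n=\zeta^n$,

$$\langle z_n-x_{n+1},x_{n+1}\rangle=(1-t)\big(\theta(1+2t)-1\big).$$

If $\theta>1/(1+2t)=1/3+O(N^{-2})$, every point near $z_n$ projects to $x_{n+1}$. The iteration then cycles, and it stays near the cycle under small anchor weights. Seven segments suffice at $\theta=1/2$.

The same positive inner product shows that multiplication by the constant $x_{n+1}/z_n$ is firmly nonexpansive. Without an anchor, this single mapping produces the same cycle. The gain over $1/3$ thus needs both the selection rule and the restriction on the mappings.

## 7. Conclusions

For convex feasibility with constant parameters, condition (4) can be deleted from the theorem of Gebrie and Bedane when $\theta\le1-\rho/2$. With $N$ sets this range extends by an amount of exact order $((2-\rho)/(4-\rho))^N$, beyond which attracting cycles occur.

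The constants in our bounds are not optimized. The cycles on hyperplanes are established only without the anchor, and the result for split constraints uses the running minimum step. We have not determined the sharp range for arbitrary nonconstant sequences $\theta_n$.
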